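# LOWER BOUNDS ON THE SAMPLING ERROR OF NOSÉ–HOOVER THERMOSTATS FOR ISOLATED MOLECULES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An isolated molecule of $N$ atoms is commonly thermostatted by removing its linear and angular momenta and counting $3N-6$ degrees of freedom. We prove that the exact Nosé–Hoover, Nosé–Poincaré and Nosé–Hoover chain dynamics, used in this way, fail to sample the canonical measure from almost every initial condition. This holds for all thermostat masses, for $N\ge5$ atoms of equal mass in a confining potential that is smooth away from aligned triples. No ergodicity is assumed. We then quantify the error as $N\to\infty$ for linear alkanes without Lennard-Jones interactions, with initial conditions drawn from the invariant measure. The expected time average of the squared radius of gyration is asymptotically $1/3+4/\pi^2\simeq0.74$ times its canonical value. The expected total variation error stays above a universal constant, however the temperature is retuned. With a single thermostat, restoring thermal rotation leaves a relative root mean square error of at least 23% on the squared radius. By contrast, the bias measured by the discrepancy of the dihedral angles has exact order $N^{-2}$ at the end of the chain and $N^{-1}$ in its interior.

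**Mathematics Subject Classification.** 82B80, 37M25, 60F17, 82D60.

**Keywords and phrases.** Canonical ensemble, deterministic thermostats, angular momentum, discrepancy.

The equilibrium properties of an isolated molecule are averages of observables that do not change under rigid motions. Consider $N$ atoms of unit mass with centre of mass at the origin. Their positions lie in

$$X=\Big\{q\in(\mathbb R^3)^N:\ \sum_i q_i=0\Big\},\qquad \dim X=n=3N-3,$$

and the averages are taken under the canonical measure

$$d\mu(q)=Z^{-1}e^{-\beta V(q)}\,dq. \tag{1}$$

Cancès, Legoll and Stoltz [5] compared several methods for sampling (1) on linear alkanes. They list the convergence of time averages as an open question for deterministic thermostats. They also note that the symmetries of an isolated molecule create additional invariants. According to [5, Sect. 4.1], correct sampling of the positions is recovered by starting with zero linear and angular momenta and setting the number of degrees of freedom to $g=3N-6$. Their tests measure the discrepancy of two dihedral angles, and suggest that these thermostats improve as the chain gets longer.

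We examine three questions about this prescription.

- **Question 1.** Can the thermostats be chosen so that time averages converge to canonical averages?
- **Question 2.** If not, does the error vanish for large molecules?
- **Question 3.** How much of the error does the discrepancy detect?

The answers involve the inertia tensor and a modified measure,

$$I(q)=\sum_{i=1}^N\big(|q_i|^2\,\mathrm{Id}-q_iq_i^T\big),\qquad \Gamma(q)=(\det I(q))^{-1/2},\qquad d\mu_0=\frac{\Gamma}{\mu(\Gamma)}\,d\mu. \tag{2}$$

The weight $\Gamma$ is known in the physics of clusters with conserved angular momentum [3, 4]; see also [17]. The effect of conservation laws on thermostats is analysed in [7, 18], assuming ergodicity on the level sets of the invariants. The closest work is that of Deutsch [8, 9]. He found that conservation of angular momentum changes the size of an ideal polymer at leading order, and computed the effect for Gaussian chains. The computation in Section 2.3 follows his method, and we claim neither that method nor the weight $\Gamma$ as new.

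The rigorous failures of ergodicity in [2, 12, 13] are of a different kind. They concern integrable systems coupled to one thermostat, in a perturbative regime.

Our contribution is a set of lower bounds that need no hypothesis on the nature of the dynamics. The answer to Question 1 is negative for almost every trajectory, for any number of thermostats and any masses. The answer to Question 2 is negative for the force field used in the discrepancy tests of [5], even after retuning the temperature. For Question 3 we obtain the exact order of the bias. To our knowledge these statements are new. Table 1 summarizes them.

**TABLE 1.** Summary of the results. Expectations are taken over initial conditions drawn from the invariant measure. "Alkane" means the model without Lennard-Jones terms, as $N\to\infty$. The total variation norm takes values in $[0,2]$.

| Molecule | Dynamics | Quantity | Result | Theorem |
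|---|---|---|---|---|
| Any satisfying (H) | Zero momenta | Limit of a trajectory | Almost never canonical | 1 |
| Alkane | Zero momenta | Expected squared radius of gyration | Factor $1/3+4/\pi^2$ | 2 |
| Alkane | Zero momenta, any temperature | Expected total variation error | Above $1/5$ | 2 |
| Alkane | One thermostat, thermal rotation | Relative r.m.s. error on the squared radius | At least $2\sqrt3/15$ | 3 |
| Alkane | Zero momenta | Bias in the dihedral discrepancy | Order $N^{-2}$ (end), $N^{-1}$ (interior) | 4 |

Section 1 treats general molecules. Section 2 contains the estimates on long chains. Sections 3 and 4 answer Questions 2 and 3.

## 1. DETERMINISTIC THERMOSTATS FOR AN ISOLATED MOLECULE

### 1.1. Presentation of the methods

Let $N\ge5$, and let $\Omega\subset X$ be the open cone of configurations in which no three atoms lie on a line. Throughout, we assume:

**(H)** $V$ is invariant under translations and rotations, is $C^2$ and bounded from below on $\Omega$, and $V(q)/\log|q|\to\infty$ as $|q|\to\infty$.

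The alkane potential of [5] satisfies (H), with or without its Lennard-Jones terms.

The Nosé–Hoover chain [15] with $M\ge1$ thermostats of masses $Q_j>0$ is

$$\begin{cases}\dot q=p,\qquad \dot p=-\nabla V(q)-\dfrac{\xi_1}{Q_1}\,p,\\[2mm] \dot\xi_1=|p|^2-\dfrac g\beta-\dfrac{\xi_1\xi_2}{Q_2},\\[2mm] \dot\xi_j=\dfrac{\xi_{j-1}^2}{Q_{j-1}}-\dfrac1\beta-\dfrac{\xi_j\xi_{j+1}}{Q_{j+1}},\qquad 2\le j\le M,\end{cases} \tag{3}$$

where the term containing $\xi_{M+1}$ is omitted. The case $M=1$ is the Nosé–Hoover dynamics. It also describes the Nosé–Poincaré dynamics [1] on its zero energy level, written in the physical momenta.

Set

$$L=\sum_iq_i\times p_i,\qquad \mathcal H=V(q)+\frac{|p|^2}2+\sum_j\frac{\xi_j^2}{2Q_j}.$$

Direct differentiation gives

$$\dot L=-\frac{\xi_1}{Q_1}L,\qquad \beta\dot{\mathcal H}=-g\frac{\xi_1}{Q_1}-\sum_{j\ge2}\frac{\xi_j}{Q_j}. \tag{4}$$

The total momentum $P=\sum_ip_i$ obeys the same equation as $L$. Except in Proposition 1 we take $P=0$, that is, $p\in X$.

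### 1.2. Invariant measures

Since $\omega\cdot I\omega=\sum_i|\omega\times q_i|^2$, the matrix $I$ is positive definite on $\Omega$. Writing $du$ for the uniform probability measure on the unit sphere, we have

$$\Gamma=(2\pi)^{-3/2}\int_{\mathbb R^3}e^{-\omega\cdot I\omega/2}\,d\omega=\int_{S^2}(u\cdot Iu)^{-3/2}\,du. \tag{5}$$

For distinct $i,j,k$, let $S_{ijk}=|(q_j-q_i)\times(q_k-q_i)|$.

**Lemma 1** (integrability). *The functions $\Gamma$ and $(1+\Gamma)|q|/S_{ijk}$ belong to $L^1(\mu)$.*

*Proof.* The quantity $u\cdot Iu$ is the squared norm of the projection of $q$ on a subspace of dimension $2N-2\ge8$. By (5) and Jensen's inequality, $\Gamma^{5/2}$ is therefore locally integrable on $X$.

The function $S_{ijk}^{-5/3}$ is locally integrable too, because $|x\times y|=|x|\,|y^\perp|$, where $y^\perp$ is the component of $y$ in the plane orthogonal to $x$. Hölder's inequality gives local integrability of the products. All the factors are homogeneous and $e^{-\beta V}$ decays faster than any power, so the integrals also converge at infinity. □

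For $q\in\Omega$, let $d_qp$ be the Euclidean measure on $\{p\in X: L(q,p)=0\}$, a space of dimension $3N-6$. Define the probability measures

$$d\rho_0\propto e^{-\beta\mathcal H}\,\Gamma(q)\,dq\,d_qp\,d\xi,\qquad d\rho_1\propto e^{-\beta\mathcal H}\,dq\,dp\,d\xi.$$

The first lives on $\{L=0\}$ and is equivalent to the volume measure of that manifold. The second lives on $\Omega\times X\times\mathbb R^M$. Their position marginals are $\mu_0$ and $\mu$.

**Lemma 2** (invariance). *If $g=3N-6$, the flow of (3) is defined for all times $\rho_0$-almost everywhere and preserves $\rho_0$. If $g=3N-3$, the same holds with $\rho_1$.*

*Proof.* The linear map $p\mapsto L(q,p)$ has adjoint $\omega\mapsto(\omega\times q_i)_i$, and composing the two gives $I(q)$. Hence $dq\,dp=\int m_\ell\,d\ell$, where $m_\ell$ is $\Gamma\,dq$ times the Euclidean measure on $\{p:L(q,p)=\ell\}$.

The local Hamiltonian flow preserves both $dq\,dp$ and $L$. It therefore preserves $m_\ell$ for almost every $\ell$, and by continuity for $\ell=0$. The field $p\cdot\nabla_p$ is tangent to $\{L=0\}$ and has divergence $3N-6$ with respect to $m_0$. The divergence of (3) with respect to $m_0\otimes d\xi$ is thus

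$$-(3N-6)\frac{\xi_1}{Q_1}-\sum_{j\ge2}\frac{\xi_j}{Q_j}.$$

For $g=3N-6$ this equals $\beta\dot{\mathcal H}$, so the local flow preserves $\rho_0$.

The function $\Psi=\mathcal H+\sum|\log S_{ijk}|$ has compact sublevel sets in the phase space. Along trajectories,

$$|\dot\Psi|\le h:=C|\xi|+C\sum|q||p|/S_{ijk},$$

and $h\in L^1(\rho_0)$ by Lemma 1. Let $T_x$ be the existence time of the solution starting from $x$. Local invariance gives

$$\int\!\!\int_0^{\min(t,T_x)}h(x(s))\,ds\,d\rho_0(x)\le t\,\rho_0(h).$$

So, almost surely, $\Psi$ stays bounded on bounded time intervals, and $T_x=\infty$. Negative times are handled in the same way. For $\rho_1$, replace $m_0$ by $dq\,dp$ and $3N-6$ by $3N-3$. □

### 1.3. The average along one trajectory

Let $\nu_x^t$ be the empirical measure of the positions over $[0,t]$, for the trajectory starting from $x$, averaged over rotations. This averaging does not affect rotation invariant observables.

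Let $\rho$ be $\rho_0$ or $\rho_1$, with the corresponding $g$. By Birkhoff's theorem, $\nu_x^t$ converges weakly, for almost every $x$, to a probability measure $\nu_x=\nu_x^\infty$. For an integrable rotation invariant observable $A$, the time average converges almost surely to $\nu_x(A)$. This limit is the conditional expectation of $A$ given the flow-invariant sets. In particular, for any such set $\mathcal G$,

$$\int_{\mathcal G}\nu_x(A)\,d\rho(x)=\int_{\mathcal G}A(q)\,d\rho. \tag{6}$$

We can now answer Question 1.

**Theorem 1.** *Assume (H), let $g=3N-6$, and let $M,Q_1,\dots,Q_M$ be arbitrary.*

1. *For every $t\in(0,\infty]$, $\mathbb E_{\rho_0}\nu_x^t=\mu_0$.*
2. *For almost every initial condition with zero linear and angular momenta, $\nu_x\ne\mu$. More precisely, along the integers $r$,*
$$\liminf_{r\to\infty}\frac{\nu_x(\det I>r)}{\mu(\det I>r)}=0.$$
3. *If the virial $q\cdot\nabla V$ is integrable for $\mu$ and $\mu_0$, its expected time average is $(3N-6)/\beta$. Its canonical average is $(3N-3)/\beta$.*

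*Proof.* The first assertion follows from Lemma 2 and (6).

The function $\det I$ is homogeneous of degree 6, so $\mu(\det I>r)>0$ for all $r$. The expectation of the ratio in the second assertion is

$$\frac{\mu_0(\det I>r)}{\mu(\det I>r)}\le\frac{r^{-1/2}}{\mu(\Gamma)},$$

and Fatou's lemma concludes.

For the third assertion, use polar coordinates $q=re$. The radial densities of $\mu$ and $\mu_0$ are proportional to $r^{k-1}e^{-\beta V(re)}$, with $k=n$ and $k=n-3$ respectively. Integrating by parts, the mean of $r\partial_rV$ is $k/\beta$. The boundary terms vanish by (H). □

The third assertion applies to the full alkane potential of [5], for which $|q\cdot\nabla V|\le C(1+V-\inf V)$.

With a single thermostat, nonzero momenta do not restore convergence.

**Proposition 1.** *Assume (H), $M=1$ and $g>0$. If $P$, or the angular momentum $L$ about the centre of mass, is initially nonzero, then the centred positions stay in a bounded set. In particular they do not sample $\mu$.*

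*Proof.* By (4), $\mathcal H-(g/\beta)\log(|P|+|L|)$ is constant. Moreover $|P|+|L|\le(\sqrt N+|q|)|p|$, and $|p|^2/2-(g/\beta)\log|p|$ is bounded from below. Hence $V(q)\le C+(g/\beta)\log(\sqrt N+|q|)$ along the trajectory, and (H) bounds $q$. □

## 2. LONG ALKANE CHAINS

### 2.1. Description of the model

From now on, $V$ is the potential used for the discrepancy tests in [5, Sect. 4.2]:

$$V=\sum_{i=1}^{N-1}\frac{k_0}2(d_i-d_0)^2+\sum_{i=1}^{N-2}V_3(\theta_i)+\sum_{i=1}^{N-3}V_4(\phi_i). \tag{7}$$

Here $b_i=q_{i+1}-q_i$ is a bond, $d_i=|b_i|$, and $\theta_i$ is the angle between $b_i$ and $b_{i+1}$. The dihedral angle $\phi_i\in[-\pi,\pi]$ is the signed angle between the components of $b_i$ and $b_{i+2}$ orthogonal to $b_{i+1}$. The function $V_3$ is quadratic and $V_4$ is a polynomial in $\cos\phi$. The coefficients are arbitrary, with $k_0>0$, and do not depend on $N$.

Under $\mu$, the variables $d_i,\theta_i,\phi_i$ are independent, with densities proportional to

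$$d^2e^{-\beta k_0(d-d_0)^2/2},\qquad \sin\theta\,e^{-\beta V_3(\theta)},\qquad e^{-\beta V_4(\phi)}.$$

The overall orientation is uniform and independent of them. Any block of consecutive bonds thus has the canonical law of a shorter alkane.

Let $R_y,R_z$ denote the rotations about $e_2,e_3$. The chain can be written as

$$b_i=d_iF_ie_3,\qquad F_{i+1}=F_iR_i,\qquad R_i=R_z(\pi+\phi_{i-1})R_y(\theta_i), \tag{8}$$

where $F_1$ is uniform on $SO(3)$ and $\phi_0$ is an additional independent dihedral angle. The $R_i$ are independent and identically distributed.

### 2.2. Convergence of the inertia tensor

Let $B$ be a standard Brownian motion in $\mathbb R^3$, and set

$$\tilde B=B-\int_0^1B,\qquad G=\int_0^1\tilde B\tilde B^T,\qquad J=(\operatorname{tr}G)\,\mathrm{Id}-G.$$

In the next two lemmas the chain is canonical at an inverse temperature $\beta_N\to\beta\in(0,\infty)$. The first is of a classical type (see e.g. [6]). We prove it because we need this uniformity in the temperature.

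**Lemma 3** (invariance principle). *There is $\sigma=\sigma(\beta)>0$ such that the path $s\mapsto q_{\lceil Ns\rceil}/(\sigma\sqrt N)$, $0<s\le1$, converges in law to $\tilde B$. In particular $I/(\sigma N)^2$ converges in law to $J$. All moments of $\max_i|q_i|/\sqrt N$ are bounded.*

*Proof.* The matrix $K=\mathbb ER_i$ has norm less than one. Indeed, if $|Kv|=|v|$, strict convexity forces $R_z(\psi)R_y(\theta)v$ to be independent of $(\psi,\theta)\in[-\pi,\pi]\times[0,\pi]$. Then $v$ is fixed by all $R_z$ and all $R_y$. These generate $SO(3)$, so $v=0$. For the same reason, $\mathcal KS=\mathbb E[R_iSR_i^T]$ has norm less than one on traceless symmetric matrices. Both operators are continuous in $\beta$.

Put

$$\bar d=\mathbb Ed_i,\qquad u=\bar d\,(\mathrm{Id}-K)^{-1}e_3,\qquad \zeta_i=d_ie_3+R_iu-u.$$

Then $\mathbb E\zeta_i=0$ and

$$q_{k+1}-q_1=\sum_{i\le k}F_i\zeta_i+F_1u-F_{k+1}u.$$

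The sum is a martingale whose increments have bounded moments of all orders. Burkholder's inequality gives the moment bounds.

Write $\mathbb E\zeta_i\zeta_i^T=\sigma^2\mathrm{Id}+S$ with $S$ traceless. The number $\sigma$ is continuous in $\beta$, and $3\sigma^2\ge\operatorname{Var}d_i>0$. The conditional covariance of the $i$-th increment is $\sigma^2\mathrm{Id}+F_iSF_i^T$. The correlations

$$\mathbb E\langle F_iSF_i^T,F_{i+k}SF_{i+k}^T\rangle=\langle S,\mathcal K^kS\rangle$$

decay geometrically, so $N^{-1}\sum_{i\le Ns}F_iSF_i^T\to0$ in $L^2$.

The rescaled martingale therefore satisfies Lindeberg's condition, and its predictable covariation converges in probability to $s\,\mathrm{Id}$. These two conditions imply convergence to $B$ [10, Thm. 7.1.4]. Centring the path concludes the proof. □

The weight $\Gamma$ is singular, so we also have to control thin or collapsed chains.

**Lemma 4** (negative moments). *For every $\alpha\ge1$, the moments of order $\alpha$ of $N^3\Gamma$ and of $N^2\|I^{-1}\|$ are bounded for $N$ large enough.*

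*Proof.* Let $x_i=e_1\cdot q_i$. We claim that for every integer $k$, all large $N$ and all $\varepsilon>0$,

$$\mathbb P\Big(\sum_ix_i^2\le\varepsilon^2N^2\Big)\le C_k\varepsilon^k. \tag{9}$$

Let $m=\lfloor N/(k+1)\rfloor$ and $Y_{j,l}=x_{j+lm}-x_{j+(l-1)m}$, for $1\le j\le m$ and $1\le l\le k$. Then $\sum_{j,l}Y_{j,l}^2\le4\sum_ix_i^2$. On the event in (9), at least half of the indices $j$ therefore satisfy

$$\max_l|Y_{j,l}|\le\varepsilon N\sqrt{8/m}. \tag{10}$$

By Markov's inequality, it suffices to bound the probability of (10) for each $j$.

Let $z_i=e_1\cdot b_i/d_i$, and let $U_l$ be the average of $z_i^2$ over the $m$ bonds that make up $Y_{j,l}$. Given the bond directions, the variables $Y_{j,1},\dots,Y_{j,k}$ are independent, with variances $mU_l\operatorname{Var}d_1$. They are log-concave, being linear combinations of the independent log-concave variables $d_i$.

A log-concave density on $\mathbb R$ with variance $v$ is bounded by $v^{-1/2}$ [14, Lem. 5.5]. The probability of (10) is thus at most

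$$C_k\varepsilon^k\,\mathbb E\prod_lU_l^{-1/2}\le C_k\varepsilon^k\max_l\mathbb E\,U_l^{-k/2}.$$

Since $V_3$ and $V_4$ are bounded, any $k+1$ consecutive $z_i$ have a bounded joint density on $[-1,1]^{k+1}$. On this cube $|z|^{-k}$ is integrable. Split the $m$ bonds into groups of $k+1$ and discard the remainder. Convexity of $t\mapsto t^{-k/2}$ then gives $\mathbb E\,U_l^{-k/2}\le C_k$. This proves (9).

By (5), Jensen's inequality and rotation invariance,

$$\mathbb E\,\Gamma^\alpha\le\mathbb E(e_3\cdot Ie_3)^{-3\alpha/2}\le\mathbb E\Big(\sum_ix_i^2\Big)^{-3\alpha/2}\le CN^{-3\alpha},$$

where the last step uses (9) with $k>3\alpha$. Finally, $\|I^{-1}\|\le(\operatorname{tr}I)^2\,\Gamma^2$, and Lemma 3 controls $\operatorname{tr}I=2|q|^2$. □

It follows that the density $w_N=d\mu_0/d\mu$ has bounded moments. Jointly with the rescaled path, it converges in law to

$$W=\frac{(\det J)^{-1/2}}{\mathbb E(\det J)^{-1/2}}.$$

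Hence, for every continuous functional $\Phi$ of the rescaled path with polynomial growth,

$$\mu(\Phi)\to\mathbb E\,\Phi(\tilde B),\qquad \mu_0(\Phi)\to\mathbb E[W\Phi(\tilde B)]. \tag{11}$$

### 2.3. Computation of the limiting averages

With independent standard Gaussian vectors $Z_k\in\mathbb R^3$, we may write

$$\tilde B(s)=\sum_{k\ge1}\frac{\sqrt2\cos(\pi ks)}{\pi k}Z_k,\qquad G=\sum_{k\ge1}\frac{Z_kZ_k^T}{\pi^2k^2}.$$

The sums $\sum(\pi k)^{-2}=1/6$ and $\sum(\pi k)^{-4}=1/90$ give

$$\mathbb E\operatorname{tr}G=\frac12,\qquad \operatorname{Var}(\operatorname{tr}G)=\frac1{15},\qquad \mathbb E\operatorname{tr}J^2=\mathbb E(\operatorname{tr}G)^2+\mathbb E\operatorname{tr}G^2=\frac{19}{60}+\frac{13}{60}=\frac8{15}. \tag{12}$$

For $|\omega|=r$, the weight $e^{-\omega\cdot J\omega/2}$ has mean $\prod_k(1+r^2/\pi^2k^2)^{-1}=r/\sinh r$. Let $\mathbb E_r$ denote the expectation with this weight, normalized. Under $\mathbb E_r$ the components of the $Z_k$ remain independent and Gaussian. The component along $\omega$ has variance one, and the other two have variance $\pi^2k^2/(\pi^2k^2+r^2)$.

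The integrals of $r/\sinh r$, $r^3/\sinh r$ and $r^5/\sinh r$ over $(0,\infty)$ are $\pi^2/4$, $\pi^4/8$ and $\pi^6/4$. So, for $\Phi(\omega,\tilde B)$ invariant under joint rotations,

$$\frac{(2\pi)^{-3/2}\int\mathbb E\big[\Phi\,e^{-\omega\cdot J\omega/2}\big]\,d\omega}{\mathbb E(\det J)^{-1/2}}=\int_0^\infty\mathbb E_r[\Phi]\,\lambda(r)\,dr,\qquad \lambda(r)=\frac8{\pi^4}\frac{r^3}{\sinh r}. \tag{13}$$

Note that $\int r^2\lambda=2\pi^2$. When $\Phi$ does not depend on $\omega$, the left side of (13) is $\mathbb E[W\Phi]$, by (5).

**Lemma 5.** *We have*

$$\mathbb E[W\operatorname{tr}G]=\frac16+\frac2{\pi^2},\qquad \mathbb E\big[W|B(1)|^2\big]=1+\frac{32}{3\pi^2},\qquad \delta_*:=\mathbb E|W-1|>\frac15.$$

*Proof.* From the variances above,

$$\mathbb E_r\operatorname{tr}G=\frac16+\sum_k\frac2{\pi^2k^2+r^2}=\frac16+\frac{r\coth r-1}{r^2},$$

$$\mathbb E_r|B(1)|^2=1+\sum_{k\text{ odd}}\frac{16}{\pi^2k^2+r^2}=1+\frac{4\tanh(r/2)}r.$$

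The two identities follow from (13) and

$$\int_0^\infty\frac{r(r\coth r-1)}{\sinh r}\,dr=\frac{\pi^2}4,\qquad \int_0^\infty\frac{2r^2\,dr}{\cosh^2(r/2)}=\frac{4\pi^2}3.$$

The variable $h=(1-W)_+$ takes values in $[0,1]$ and has mean $\tau=\delta_*/2$. Its variance is thus at most $\tau(1-\tau)$. By (12) and the Cauchy–Schwarz inequality,

$$\frac13-\frac2{\pi^2}=\mathbb E[(1-W)\operatorname{tr}G]\le\mathbb E[h\operatorname{tr}G]\le\frac\tau2+\sqrt{\frac{\tau(1-\tau)}{15}}.$$

The left side exceeds $0.130$. The right side is below $0.128$ when $\tau\le1/10$. □

## 3. LOWER BOUNDS FOR LONG CHAINS

The target inverse temperature $\beta$ is fixed. The number and the masses of the thermostats may depend on $N$ in any way. We write $R_g^2=|q|^2/N$ for the squared radius of gyration and $R_e^2=|q_N-q_1|^2$ for the squared end-to-end distance. As in [5], the total variation norm is $\|\nu\|=\sup_{|h|\le1}|\nu(h)|$.

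### 3.1. Zero angular momentum

The following theorem answers Question 2.

**Theorem 2.** *Consider the potential (7) and the dynamics (3) with $g=3N-6$, started from $\rho_0$.*

1. *Uniformly in $t\in(0,\infty]$, as $N\to\infty$,*
$$\frac{\mathbb E\,\nu_x^t(R_g^2)}{\mu(R_g^2)}\to\frac13+\frac4{\pi^2}\simeq0.739,\qquad \frac{\mathbb E\,\nu_x^t(R_e^2)}{\mu(R_e^2)}\to\frac13+\frac{32}{9\pi^2}\simeq0.694.$$
2. *Replace $\beta$ by arbitrary numbers $\beta_N>0$ in (3) and in $\rho_0$, keeping the target $\mu$. Then*
$$\liminf_{N\to\infty}\mathbb E\|\nu_x-\mu\|\ge\delta_*>\frac15.$$
*If $\beta_N=\beta$ and the dynamics is ergodic for $\rho_0$, the error converges to $\delta_*$.*
3. *For $\beta_N=\beta$, accurate trajectories are rare:*
$$\lim_{\varepsilon\to0}\limsup_{N\to\infty}\rho_0\big(\|\nu_x-\mu\|\le\varepsilon\big)=0.$$

For $M=1$, changing $g$ is the same as changing $\beta$ in (3), so the second assertion covers that adjustment too.

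*Proof.* The first assertion follows from Theorem 1, (11) and Lemma 5.

For the second, write $\mu_{0,b}$ for the measure (2) at inverse temperature $b$. By convexity,

$$\mathbb E\|\nu_x-\mu\|\ge\|\mu_{0,\beta_N}-\mu\|.$$

Passing to a subsequence, we may assume $\beta_N\to\beta'\in[0,\infty]$.

Suppose $\beta'=\beta$. By (11), the laws of $I/(\sigma N)^2$ under the two measures converge to the laws of $J$ with and without the weight $W$. Since $W$ is a function of $J$, these limits are at distance $\delta_*$. Total variation is lower semicontinuous under weak convergence, which gives the bound.

Suppose $\beta'>\beta$, and fix $b\in(\beta,\beta')$. The potential is a sum of independent terms. Under the canonical measure at $b$, the ratio $V/N$ thus converges in probability to a number $e(b)$, and $e$ is strictly decreasing. The same convergence holds under $\mu_{0,b}$, because $w_N$ is bounded in $L^2$.

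For large $N$, the density of $\mu_{0,\beta_N}$ with respect to $\mu_{0,b}$ is a decreasing function of $V$. The event $\{2V/N<e(b)+e(\beta)\}$ therefore has probability tending to one under $\mu_{0,\beta_N}$. Its probability under $\mu$ tends to zero, so the distance tends to $2$. The case $\beta'<\beta$ is symmetric.

In the ergodic case with $\beta_N=\beta$, we have $\nu_x=\mu_0$ and $\|\mu_0-\mu\|=\mu(|w_N-1|)\to\delta_*$.

For the third assertion, let

$$\mathcal G=\{x:\|\nu_x-\mu\|\le\varepsilon\},\qquad \mathcal A_r=\{q:\det I>r(\sigma N)^6\},$$

where $r$ is not an atom of $\det J$. Then $\mu(\mathcal A_r)\to p_r:=\mathbb P(\det J>r)>0$. By (6),

$$\rho_0(\mathcal G)\big(\mu(\mathcal A_r)-\varepsilon\big)\le\mu_0(\mathcal A_r)\le Cr^{-1/2}\mu(\mathcal A_r).$$

For $\varepsilon\le p_r/2$ this gives $\limsup_N\rho_0(\mathcal G)\le2Cr^{-1/2}$, and $r$ can be taken arbitrarily large. □

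### 3.2. A single thermostat with thermal rotation

One may instead keep the angular momentum, set $g=3N-3$, and draw the initial condition from $\rho_1$. Time averages then have the correct expectation. Individual trajectories, however, keep an error of order one.

**Theorem 3.** *Consider the potential (7) and the dynamics (3) with $M=1$ and $g=3N-3$, started from $\rho_1$. Then*

$$\liminf_{N\to\infty}\left(\mathbb E\left|\frac{\nu_x(R_g^2)}{\mu(R_g^2)}-1\right|^2\right)^{1/2}\ge\frac{2\sqrt3}{15}\simeq0.231.$$

*The third assertion of Theorem 2 also holds with $\rho_1$.*

*Proof.* By (4), the quantity

$$\ell_N=\frac{\sqrt\beta\,|L|}{\sigma N}\exp\Big(-\frac\beta n(\mathcal H-\mathbb E\mathcal H)\Big)$$

is conserved. Since $\operatorname{Var}\mathcal H=O(N)$, the exponential tends to one in probability. Given $q$, the vector $L$ is centred Gaussian with covariance $I/\beta$. Hence $(I/(\sigma N)^2,\ell_N)$ converges in law to $(J,|\ell|)$, where $\ell$ is, given $J$, centred Gaussian with covariance $J$.

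Let $A_N=|q|^2/(\sigma N)^2$, and let $h$ be bounded and continuous. Since $\ell_N$ is conserved, (6) and Lemma 3 give

$$\operatorname{Cov}\big(\nu_x(A_N),h(\ell_N)\big)=\operatorname{Cov}\big(A_N,h(\ell_N)\big)\to\operatorname{Cov}\big(\operatorname{tr}G,h(|\ell|)\big).$$

Apply the Cauchy–Schwarz inequality with $h(t)=\min(t^2,k)$, then let $k\to\infty$. We obtain

$$\liminf_N\operatorname{Var}\nu_x(A_N)\ge\frac{\operatorname{Cov}(\operatorname{tr}G,|\ell|^2)^2}{\operatorname{Var}|\ell|^2}.$$

Given $J$, the variable $|\ell|^2$ has mean $2\operatorname{tr}G$ and variance $2\operatorname{tr}J^2$. By (12), the covariance is $2/15$ and $\operatorname{Var}|\ell|^2=4/15+16/15=4/3$. Since $\mu(A_N)\to1/2$, the first claim follows.

Take $\mathcal G,\mathcal A_r,p_r$ as in the previous proof. For $b>0$, (6) gives

$$\rho_1\big(\mathcal G\cap\{\ell_N\le b\}\big)\big(\mu(\mathcal A_r)-\varepsilon\big)\le\rho_1(\ell_N\le b,\ q\in\mathcal A_r).$$

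The conditional density of $\ell$ is at most $(2\pi)^{-3/2}(\det J)^{-1/2}$, so the right side has upper limit at most $b^3r^{-1/2}p_r$. For $\varepsilon\le p_r/2$ we get

$$\limsup_N\rho_1(\mathcal G)\le\mathbb P(|\ell|\ge b)+2b^3r^{-1/2}.$$

Choose first $b$, then $r$, large. □

## 4. DISCREPANCY OF THE DIHEDRAL ANGLES

For a probability measure $\nu$, set

$$D_j(\nu)=\sup_{\alpha,\alpha'}\big|(\nu-\mu)(\phi_j\le\alpha,\ \phi_{j+2}\le\alpha')\big|.$$

For an empirical measure this is the criterion (68) of [5]. Tables 3 and 4 there use $j=1$. We consider two cases:

- **(E)** the end of the chain, $j=1$;
- **(I)** its interior, $j=\lfloor sN\rfloor$ with $s\in(0,1)$ fixed.

In Sections 4.1 and 4.2, expectations are canonical. We write $\chi=\operatorname{Var}(\cos\phi_1)>0$.

### 4.1. Correlations across a dihedral angle

**Lemma 6.** *There is a geometrically decaying sequence $(a_m)_{m\ge0}$, with $a_0>0$ and $a:=\sum_ma_m\ne0$, such that for $k\le l$,*

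$$\operatorname{Cov}(\cos\phi_j,\ b_k\cdot b_l)=\begin{cases}\chi\,a_{j-k}\,a_{l-j-2}&\text{if }k\le j\text{ and }l\ge j+2,\\0&\text{otherwise.}\end{cases}$$

*Proof.* In the second case $b_k\cdot b_l$ is independent of $\phi_j$.

In the first case, let $t=b_{j+1}/d_{j+1}$. Let $e_-$ and $e_+$ be the unit vectors along the components of $b_j$ and $b_{j+2}$ orthogonal to $t$, so that $e_-\cdot e_+=\cos\phi_j$. The coordinates of $b_k$ in the frame $(e_-,t\times e_-,t)$, those of $b_l$ in $(e_+,t\times e_+,t)$, and the angle $\phi_j$ are independent. The second coordinates have mean zero by reflection symmetry.

By (8), the first coordinate of $b_{j+2+m}$ has mean

$$a_m=\bar d\,e_1\cdot YK^me_3,\qquad Y=\mathbb ER_y(\theta_1).$$

Reversing the order of the bonds preserves their law, so the first coordinate of $b_{j-m}$ has the same mean. Hence $\mathbb E[b_k\cdot b_l\mid\phi_j]$ equals a constant plus $a_{j-k}a_{l-j-2}\cos\phi_j$. This is the stated formula.

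We have $a_0=\bar d\,\mathbb E\sin\theta_1>0$. Also $a=v_1$, where $v=Yu$ and $u$ is as in Lemma 3. With $\gamma=-\mathbb E\cos\phi_1$, the equation $u=\bar de_3+Ku$ gives $u_1=\gamma v_1$ and $u_3=\bar d+v_3$.

Suppose $v_1=0$. Then $u_1=0$, so $v_1=u_3\,\mathbb E\sin\theta_1$ forces $u_3=0$. It follows that $v_3=0$, which contradicts $u_3=\bar d+v_3$. □

### 4.2. The bias of a local observable

Changing one dihedral angle rotates a whole part of the chain, so it is not a small perturbation of $I$. We avoid this difficulty by a splitting argument in the spirit of [16]. Define

$$\kappa(s)=\int_0^\infty\frac{r\sinh(rs)\sinh(r(1-s))}{\sinh r}\,\lambda(r)\,dr>0.$$

**Lemma 7.** *In cases (E) and (I), for $N$ large and every bounded measurable function $f$ of $(\phi_j,\phi_{j+1},\phi_{j+2})$,*

$$|\mu_0(f)-\mu(f)|\le C\|f\|_\infty\,\frac j{N^2}. \tag{14}$$

*Moreover, in cases (E) and (I) respectively,*

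$$N^2(\mu_0-\mu)(\cos\phi_1)\to-\frac{4\pi^2a_0a\chi}{3\sigma^2},\qquad N(\mu_0-\mu)(\cos\phi_j)\to-\frac{2a^2\chi}{3\sigma^2}\,\kappa(s). \tag{15}$$

*Proof.* We may assume $\mu(f)=0$ and $\|f\|_\infty\le2$. Then $\mu_0(f)=\mathbb E[f\Gamma]/\mathbb E\Gamma$, and $(\sigma N)^3\mathbb E\Gamma\to\mathbb E(\det J)^{-1/2}$.

*Step 1: free joints.* Choose $c>0$ below the infima of $e^{-\beta V_3}$ and $e^{-\beta V_4}$. Write each angular factor of $e^{-\beta V}$ as $c$ plus a positive remainder, and expand the product. This represents $\mu$ as the marginal of a law in which an angle is *marked* when its factor is replaced by $c$. The pairs (angle, mark) are independent.

Call the joint $k$, between $b_k$ and $b_{k+1}$, *free* if $\theta_k,\phi_{k-1},\phi_k$ are marked. These are the only factors that involve bonds on both sides of the joint.

Let $k_-$ be the last free joint with index at most $j-1$, or $0$ if there is none. Let $k_+$ be the first with index at least $j+4$, or $N-1$ if there is none. Joints of equal parity are free independently, with a fixed positive probability. So $h=k_+-k_-$ has an exponential tail, uniformly in $N$. By Lemma 4 and the Cauchy–Schwarz inequality, the event $h>N^{1/4}$ contributes less than any power of $1/N$ to $\mathbb E[f\Gamma]$. We discard it.

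Let $\mathbb E'$ denote expectation given $(k_-,k_+)$. Under $\mathbb E'$, the three blocks

$$(b_k)_{k\le k_-},\qquad y=(b_k)_{k_-<k\le k_+},\qquad (b_k)_{k>k_+}$$

are independent, and each has a rotation invariant law. The outer blocks are canonical alkanes, the first being empty in case (E).

The function $f$ depends only on $y$ and is rotation invariant. The marks of its three angles were not used to define $k_\pm$. For $k,l$ in the middle block we therefore have

$$\mathbb E'f=0,\qquad \mathbb E'[fb_k]=0,\qquad \mathbb E'[fb_kb_l^T]=\tfrac13\mathbb E'[f\,b_k\cdot b_l]\,\mathrm{Id}. \tag{16}$$

*Step 2: expansion in the middle block.* In terms of the bonds,

$$\omega\cdot I\omega=\sum_{k,l}c_{kl}\,(\omega\times b_k)\cdot(\omega\times b_l),\qquad c_{kl}=\frac{\min(k,l)\,(N-\max(k,l))}N.$$

Set $m_k=\sum_lc_{kl}b_l=-\sum_{i\le k}q_i$.

Replace $y$ by $ty$, with $0\le t\le1$. Along this segment, $I$ dominates the inertia tensor of the last block about its own centre. That block has a number of atoms proportional to $N$, so Lemma 4 applies to it. The diameter of the chain is at most the sum of the diameters of the outer blocks and the lengths of the middle bonds.

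Let $\Xi$ denote any variable whose $\mathbb E'$-moments are bounded by polynomials in $h$, uniformly for large $N$. By Lemmas 3 and 4, on the whole segment,

$$\|I^{-1}\|\le\Xi N^{-2},\qquad |\partial_yI|\le\Xi\,j\sqrt N,\qquad |\partial_y^2I|\le\Xi\,j,\qquad \partial_y^3I=0.$$

Since $j\le N$, the chain rule gives

$$N^3|\partial_y^2\Gamma|\le\Xi\,jN^{-2},\qquad N^3|\partial_y^3\Gamma|\le\Xi\,jN^{-5/2}. \tag{17}$$

Expand $\Gamma$ to second order at $y=0$. By (16) and the independence of the blocks, the terms of order zero and one vanish. Thus

$$\mathbb E[f\Gamma]=\frac16\,\mathbb E\sum_{k_-<k,l\le k_+}\mathbb E'[f\,b_k\cdot b_l]\;\mathbb E'[T_{kl}]+O(jN^{-11/2}), \tag{18}$$

where $T_{kl}=\nabla_{b_k}\cdot\nabla_{b_l}\Gamma$ is evaluated at $y=0$. Together with (17), this proves (14).

*Step 3: passage to the limit.* Let $\Pi$ be the projection orthogonal to $\omega$. Differentiating (5),

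$$T_{kl}=(2\pi)^{-3/2}\int\big(|\omega|^4\,\Pi m_k\cdot\Pi m_l-2|\omega|^2c_{kl}\big)\,e^{-\omega\cdot I\omega/2}\,d\omega.$$

Fix the offsets $j-k_-$ and $k_+-j$. At $y=0$ the chain consists of the independent outer blocks, joined at a point that carries a bounded number of atoms. By Lemma 3 its rescaled path still converges to $\tilde B$. We rescale $\omega$ by $\sigma N$ and use (13). Uniform integrability comes from (17).

In case (E), $m_k$ is of order $\sqrt N$, so the first term is negligible. Also $c_{kl}\to\min(k,l)$. Hence

$$\sigma^2N^2\,\frac{\mathbb E'T_{kl}}{\mathbb E\Gamma}\to-2\min(k,l)\int r^2\lambda=-4\pi^2\min(k,l).$$

In case (I), $m_k/(\sigma N^{3/2})\to-\int_0^s\tilde B$ in law, and $c_{kl}/N\to s(1-s)$. We have

$$\mathbb E_r\Big|\Pi\int_0^s\tilde B\Big|^2=\sum_{i\ge1}\frac{4\sin^2(\pi is)}{\pi^2i^2(\pi^2i^2+r^2)},\qquad s(1-s)=\sum_{i\ge1}\frac{2\sin^2(\pi is)}{\pi^2i^2}.$$

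Therefore

$$\sigma^2N\,\frac{\mathbb E'T_{kl}}{\mathbb E\Gamma}\to-2\int_0^\infty r^2\sum_{i\ge1}\frac{2\sin^2(\pi is)}{\pi^2i^2+r^2}\,\lambda(r)\,dr=-2\kappa(s).$$

The last equality holds because the series is the Dirichlet Green function of $-d^2/ds^2+r^2$ on $[0,1]$, evaluated at $(s,s)$.

For fixed offsets and large $N$, neither their probability nor the conditional law of $y$ depends on $N$. By (17) and the exponential tail of $h$, we may pass to the limit in (18) by dominated convergence.

In the resulting expression, the sum can be extended to all pairs $(k,l)$. Indeed $\mathbb E'[f\,b_k\cdot b_l]=0$ as soon as one index lies outside the middle block. For $f=\cos\phi_j-\mu(\cos\phi_j)$, Lemma 6 evaluates the sums:

$$\sum_{k,l}\min(k,l)\,\mathbb E[f\,b_k\cdot b_l]=2a_0a\chi\quad\text{in case (E)},\qquad \sum_{k,l}\mathbb E[f\,b_k\cdot b_l]=2a^2\chi\quad\text{in case (I)}.$$

This gives (15). □

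### 4.3. The smallest attainable discrepancy

We can now answer Question 3.

**Theorem 4.** *Consider the potential (7) and the dynamics (3) with $g=3N-6$, started from $\rho_0$. In each of the cases (E) and (I), there are $c,C>0$ such that, for all large $N$, all thermostat parameters and all $t\in(0,\infty]$,*

$$\mathbb E\,D_j(\nu_x^t)\ge D_j(\mu_0),\qquad c\,\frac j{N^2}\le D_j(\mu_0)\le C\,\frac j{N^2}.$$

*If the dynamics is ergodic for $\rho_0$, then $D_j(\nu_x^t)\to D_j(\mu_0)$ almost surely as $t\to\infty$.*

*Proof.* The first inequality follows from the convexity of $D_j$ and Theorem 1. The upper bound is (14) applied to indicator functions.

The cosine has total variation $4$ on $[-\pi,\pi]$, so $|(\mu_0-\mu)(\cos\phi_j)|\le4D_j(\mu_0)$. The limits in (15) are nonzero by Lemma 6, which gives the lower bound.

In the ergodic case, the empirical distribution functions converge to that of $\mu_0$. The convergence is uniform because the limit is continuous. □

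An ergodic thermostat would thus reach a discrepancy of order $N^{-2}$ on $(\phi_1,\phi_3)$ while underestimating the squared radius of gyration by about 26%.

## 5. CONCLUSION AND PROSPECTS

Removing the momenta of an isolated molecule and setting $g=3N-6$ does not lead to canonical sampling. For long alkanes without Lennard-Jones terms, the error on the size of the molecule is of order one. Longer runs, longer thermostat chains and other thermostat masses all leave this bias unchanged. The dihedral discrepancy sees less and less of it as the chain grows, so a benchmark on such molecules should also monitor a global observable.

The obstruction can be removed by a correction of Fixman's type [11]. The potential $V-(2\beta)^{-1}\log\det I$ satisfies (H), and its measure (2) is exactly the canonical measure of $V$. Alternatively, the samples can be reweighted by $(\det I)^{1/2}$. In both cases, convergence along a trajectory follows if the dynamics is ergodic.

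Several cases are not covered. Our arguments give no obstruction for chains with $M\ge2$, nonzero angular momentum and $g=3N-3$; compare [18] for linear momentum. We have not treated the Recursive Multiple Thermostat method or time discretization. Theorems 1–4 concern almost all or random initial conditions, and say nothing about one prescribed starting point. Finally, Theorem 1 allows Lennard-Jones interactions, but Theorems 2–4 do not. Extending them would require control of the fluctuations of the inertia tensor of a self-interacting chain in three dimensions.
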